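# Glauber dynamics with flips mixes rapidly across the phase transition on the hypercube

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the antiferromagnetic Ising model on the hypercube with $n=2^d$ vertices at a fixed inverse temperature $\beta\in(0,\infty]$, which includes the hard-core model. Write $p=1-e^{-\beta}$ and $N=n/(pd)$. We identify a critical fugacity $\lambda_c\sim e/(pd)$ such that, at fugacity $(1+\epsilon)\lambda_c$ with $\epsilon\le n^{-1/20}$, the mixing time of the Glauber dynamics is $\exp((\frac34+o(1))\epsilon_+^2N)$ up to a polynomial factor. In particular, it is polynomial at the critical point. We also show that the Glauber dynamics with flips, proposed by Geisler, Kang, Sarantis and Wdowinski, mixes in polynomial time from every initial state whenever $\epsilon\le(4-\gamma)/d$ for a fixed $\gamma>0$. In the upper part of this range, the chain without flips needs at least $\exp(n^{4/5})$ steps. Larger fugacities are not treated.

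## 1. Introduction

### 1.1 Motivation and Background

Let $Q^d$ be the hypercube, with vertex set $V=\{0,1\}^d$ of size $n=2^d$. The *antiferromagnetic Ising model* with fugacity $\lambda>0$ and inverse temperature $\beta\in(0,\infty]$ is the measure
$$\mu(\sigma)\propto\lambda^{|\sigma|}e^{-\beta|E(\sigma)|},\qquad\sigma\in\{0,1\}^V,$$
where $E(\sigma)$ is the set of edges with both ends occupied. At $\beta=\infty$ it is the *hard-core model*. The *Glauber dynamics* $P$ resamples the spin of a uniformly random vertex conditionally on all other spins.

For large $\lambda$, a typical configuration favors one side of the bipartition, and the dynamics needs exponential time to change sides. For the hard-core model this goes back to Galvin and Tetali [13]. The ordered range was extended to $\lambda=\tilde\Omega(d^{-1/2})$ by Jenssen, Malekshahian and Park [17], and to $\lambda\ge C\log d/d$ by Hadas and Peled [16]; see also [25] for lattices.

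Geisler, Kang, Sarantis and Wdowinski [14] proved slow mixing for finite $\beta$, on a class of expanders containing $Q^d$. They asked how far down in $\lambda$ it persists, and whether the even/odd bottleneck is the only one. To test the latter, they introduced the *Glauber dynamics with flips*
$$P_{\rm flip}=\tfrac12(I+F)P,$$
where $F$ translates the configuration by the first unit vector and so exchanges the two sides. Their Question 5.3 asks whether $P_{\rm flip}$ mixes in polynomial time for bounded $\lambda$.

#### 1.1.1 Rapid mixing near a phase transition

On general graphs, the Glauber dynamics mixes in polynomial time up to and at the uniqueness threshold of the $d$-regular tree [4, 5]. For the hard-core model, Chen and Jiang [7] exceed this threshold by a factor $1+O(n^{-1/2})$. One can go much further on random regular graphs [15], but that approach needs the graph to be far from bipartite.

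On bipartite graphs with strong spectral expansion, there are samplers at all fugacities [21]. The hypercube, whose second eigenvalue is $d-2$, is not such a graph. On random regular bipartite graphs, Galanis and Štefankovič [12] prove rapid convergence from a ground state at every fixed supercritical fugacity. They leave open fugacities that approach the threshold.

The closest precedent for our results is the mean-field Ising model. There Levin, Luczak and Peres [18] and Ding, Lubetzky and Peres [9, 10] followed the mixing time through the transition, and showed that removing the symmetry bottleneck restores rapid mixing. Their proofs use the fact that the magnetization is itself a Markov chain, which fails on the hypercube.

### 1.2 Main results

Throughout, $\beta\in(0,\infty]$ is fixed and $d\to\infty$. We set
$$p=1-e^{-\beta},\qquad N=\frac n{pd},\qquad\epsilon_+=\max\{\epsilon,0\}.$$
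Our first result determines where the Glauber dynamics slows down, and at what rate.

**Theorem 1.1.** *Fix $\beta\in(0,\infty]$. There is a fugacity*
$$\lambda_c=\frac e{pd}\Big(1+\Big(\frac3p-\frac{1-p}2+o(1)\Big)\frac1d\Big)\tag{1.1}$$
*such that the following hold for $\lambda=(1+\epsilon)\lambda_c$ and all large $d$.*

*(a) If $-1<\epsilon\le n^{-1/20}$, then*
$$\log\tau_{\rm mix}(P)=\Big(\frac34+o(1)\Big)\epsilon_+^2N+O(\log n).$$
*In this range, therefore, $P$ mixes in polynomial time if and only if $\epsilon_+=O(d/\sqrt n)$.*

*(b) If $n^{-1/20}\le\epsilon\le(4-\gamma)/d$ for a fixed $\gamma>0$, then $\tau_{\rm mix}(P)\ge\exp(n^{4/5})$.*

Our second result shows that flips remove all of this slowdown.

**Theorem 1.2.** *Fix $\beta\in(0,\infty]$ and $\gamma>0$. There is a constant $C$ such that, for all large $d$ and all $0<\lambda\le\big(1+\frac{4-\gamma}d\big)\lambda_c$,*
$$\tau_{\rm mix}(P_{\rm flip})\le n^C.$$

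**Remark 1.3.** For the hard-core model, write $\lambda=\frac ed(1+\frac td)$. The tree threshold is at $t=\frac52+o(1)$. The Glauber dynamics stays polynomial until $t=3+o(1)$. For every fixed $t\in(3,7)$ it needs at least $\exp(n^{4/5})$ steps, while the chain with flips is polynomial. Thus Question 5.3 of [14] has a positive answer below, at and just above the phase transition. We make no claim for larger $\lambda$, and Section 6 explains why we expect new bottlenecks there.

The proofs classify the measures that look like $\mu$ inside every Hamming ball of radius slightly less than $d/2$. Any bottleneck produces such a measure. The argument has three steps.

1. The conditional marginals at the centers of the balls solve a fixed finite system of equations, up to a centered error of size about $n^{-1/2}$ and a bias of size about $n^{-1}$.
2. For $\epsilon\le(4-\gamma)/d$, all approximate solutions of this system lie near one curve. This gives a scalar equation for the imbalance between the two sides.
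3. Near a stable solution there is essentially only one such measure. Near $\lambda_c$, where stability is too weak, we first reveal a very noisy copy of the configuration. This creates stability, and the revealed data cannot distinguish the measure from $\mu$.

Several ingredients come from earlier work. We use Weitz's recursion [24], its expression of influences as sums over walks [8], and the potential method of Sinclair, Srivastava, Štefankovič and Yin [23]. Finite-memory versions of the recursion appear in [22], and influence bounds through the spectral radius in [11]. The measures we classify are a form of the locally stationary distributions of [20]. Revealing noisy spins is a localization scheme in the sense of [6], and our identities for the imbalance are in the spirit of Stein's method [2, 3].

### 1.3 Structure of the paper

Section 2 contains notation and estimates for the model on a ball. Section 3 derives the scalar equation. Theorem 1.2 is proven in Section 4 and Theorem 1.1 in Section 5. Section 6 lists open problems. The estimates on balls are proven in Appendix A, and the finite system is analyzed in Appendix B.

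## 2. Preliminaries

### 2.1 Definitions and basic facts

All objects are sequences indexed by $d$, and we pass to subsequences freely. A statement proven for all sequences holds uniformly. A quantity is *negligible* if it is $n^{-\omega(1)}$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We omit floors and ceilings, and $\|\cdot\|$ denotes the sup norm.

Fix a sufficiently small absolute constant $\zeta>0$ and put $c=\zeta^{3/2}$, so that $\zeta^2\ll c\ll\zeta$. We write $O^*(a)$ for a quantity bounded by $n^{C\zeta^2}a$, where $C$ is an absolute constant. All other constants may depend on $\beta,\gamma,\zeta$. Put
$$\kappa=\lambda pd,\qquad r=(\tfrac12-\zeta)d,\qquad r'=(\tfrac12-\tfrac\zeta2)d.$$
Let $B(v,j)$ be the Hamming ball of radius $j$ around $v$, and $B_v=B(v,r)$. Then $1/\binom dr=O^*(1/n)$ and $|B(v,r')|\le n^{1-\zeta^2/2}$. The unit vectors are $\mathbf e_1,\dots,\mathbf e_d$.

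Let $s_v=1$ for even $v$ and $s_v=-1$ for odd $v$. The *imbalance* is $M(\sigma)=\sum_vs_v\sigma_v$. Write $\sigma\preceq\sigma'$ if $s_v\sigma_v\le s_v\sigma'_v$ for all $v$. In that case the Hamming distance between $\sigma$ and $\sigma'$ is $M(\sigma')-M(\sigma)$. For arbitrary vertex fugacities, the model satisfies the FKG lattice condition for $\preceq$. Hence increasing functions are positively correlated, and conditional laws increase with the conditioning.

Let $\pi_j$ be the largest $j$-step transition probability of simple random walk on $Q^d$. It is nonincreasing in $j$. Counting closed walks and using the eigenvalues $1-2k/d$, respectively, gives
$$\pi_{2j}=O_j(d^{-j}),\qquad\pi_j\le2\Big(\frac{1+e^{-2j/d}}2\Big)^d.\tag{2.1}$$
By symmetry, a transition probability between vertices at distance $k$ is at most $1/\binom dk$. Fix an integer $K\ge1$ such that $T=Kd$ satisfies $\pi_T\le n^{-1+\zeta^2/10}$.

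Call a walk *sparse* if every ball of radius $2$ contains at most $d/\sqrt{\log d}$ of its vertices.

**Lemma 2.1.** *A random walk of length $O(d)$ is sparse w.o.p.*

*Proof.* From any vertex, the probability of being in a given ball of radius $2$ at some time between $8$ and $O(d)$ is $O(d^3\pi_8)=O(1/d)$. So $k$ visits have probability at most $O(1/d)^{k/8-1}$. For $k=d/\sqrt{\log d}$ this is negligible, and there are $n$ balls. ∎

### 2.2 The tree recursion

For a vector $\Lambda=(\Lambda_u)$ of nonnegative fugacities, let $\mu^\Lambda$ be the corresponding model. Define
$$x_v(\Lambda)=-\log\mathbb E_{\mu^\Lambda}\big[(1-p)^{\sum_{u\sim v}\sigma_u}\,\big|\,\sigma_v=0\big],$$
with $0^0=1$. This does not depend on $\Lambda_v$, and the odds that $v$ is occupied are $\Lambda_ve^{-x_v(\Lambda)}$.

Let $\Lambda^{v,i}$ be obtained from $\Lambda$ by setting $\Lambda_v=0$ and multiplying $\Lambda_{v+\mathbf e_j}$ by $1-p$ for all $j<i$. Inserting the $d$ factors in the expectation one at a time gives Weitz's recursion
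$$x_v(\Lambda)=\sum_{i=1}^d\psi\Big(\Lambda_{v+\mathbf e_i}e^{-x_{v+\mathbf e_i}(\Lambda^{v,i})}\Big),\qquad\psi(t)=\log\frac{1+t}{1+(1-p)t}.\tag{2.2}$$

Call $\Lambda$ *tame* if it is supported on a ball of radius $r'$ and its entries are at most $(1+o(1))e/(pd)$. Then $0\le x_v(\Lambda)\le3$. Pinning spins only lowers the fugacities of the other vertices, so it preserves tameness. The next lemma is proven in Appendix A.

**Lemma 2.2.** *Let $\Lambda$ be tame.*

*(a) Under $\mu^\Lambda$, every $f$ satisfies $\operatorname{Var}f\le n^{O(1)}\sum_v\mathbb E\operatorname{Var}_vf$, where $\operatorname{Var}_v$ is the variance given all spins except $\sigma_v$. The same holds under $\mu$ if $\kappa\le e-\Omega(1)$.*

*(b) We have $\sum_u|\partial x_v/\partial\log\Lambda_u|\le n^{o(1)}$. The conditional laws given $\sigma_v=0$ and given $\sigma_v=1$ can be coupled with expected Hamming distance $n^{o(1)}$, and so can two tame models that differ in one entry. Every $1$-Lipschitz function $G$ satisfies $\mu^\Lambda(|G-\mathbb EG|>t)\le2\exp(-t^2/n^{1+o(1)})$.*

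*(c) Changing the entry $\Lambda_u$, within the tame range, changes the joint law of the spins at distance at least $\zeta d/3$ from $u$ by at most $n^{-\zeta}/d$ in total variation.*

*(d) Suppose that $\Lambda$ is supported on $B_v$, and let $u\in B_v\setminus\{v\}$. Let $\Gamma\subseteq V$ have $o(d)$ points in every ball of radius $2$. Suppose that $\Lambda$ vanishes on $\Gamma\setminus\{u,v\}$, and equals $(1+o(1))e/(pd)$ at all vertices of $B(v,r-1)$ at distance at least $2$ from $\Gamma$. Then*
$$\Big|\frac{\partial x_v}{\partial\Lambda_u}\Big|\le n^{o(1)}\Big/\binom d{\operatorname{dist}(u,v)}.$$

### 2.3 Markov chains and mixing times

The mixing time $\tau_{\rm mix}$ is the number of steps needed to come within total variation distance $1/4$ of $\mu$ from the worst initial state. We use three standard facts [19].

First, if $\mu(U)\le1/2$ and the stationary flow out of $U$ is at most $q\,\mu(U)$, then $\tau_{\rm mix}\ge1/(4q)$.

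Second, $P$ and $P_{\rm flip}$ are reversible with nonnegative spectra. For $1/2\le\kappa\le3$, the least positive value of $\mu$ is $e^{-O(nd)}$, so their mixing times are $O(nd/{\rm gap})$.

Third, define
$$\mathcal R(f)=\frac{\frac1n\sum_v\mathbb E_\mu\operatorname{Var}_vf}{\mathbb E_\mu f^2}.$$
If $P$ has an eigenfunction with eigenvalue $1-q<1$, then its positive or its negative part $f$ satisfies
$$\mathcal R(f)\le q,\qquad\mu(f>0)\le1/2.\tag{2.3}$$

### 2.4 Locally Gibbs measures

For $y\in\mathbb R^V$ and $W:\mathbb R\to\mathbb R$, let
$$\mu_{y,W}(\sigma)\propto\mu(\sigma)\exp\Big(\sum_vy_v\sigma_v+W(M(\sigma))\Big).$$
We write $\mu_{y,h}$ if $W(t)=ht$, and $\mu_y$ if $W=0$. For any measure $\nu$, let $\nu_W\propto e^{W(M)}\nu$.

**Definition 2.3.** Let $P_B$ resample the spins in $B$ according to $\mu_{y,W}$. The *defect* of a probability measure $\nu$ is $\max_v\|\nu-\nu P_{B(v,r')}\|_{TV}$. We call $\nu$ *locally Gibbs* for $\mu_{y,W}$ if its defect is negligible.

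For such a measure, $\|\nu-\nu P_B\|_{TV}$ is also negligible for all smaller balls $B$.

**Lemma 2.4.** *Let $\kappa=e+o(1)$.*

*(a) If $\nu\propto f^2\mu$ and $e^{\sup W-\inf W}\mathcal R(f)$ is negligible, then $\nu_W$ is locally Gibbs for $\mu_{0,W}$.*

*(b) If $\nu$ is locally Gibbs for $\mu_y$ and $W=O(1)$, then $\nu_W$ is locally Gibbs for $\mu_{y,W}$.*

*(c) If $\nu$ is locally Gibbs for $\mu$ and $Y$ is a random observation of $\sigma\sim\nu$, then w.o.p. the posterior $\nu(\cdot\mid Y)$ is locally Gibbs for $\mu(\cdot\mid Y)$.*

*Proof.* (a) By Cauchy–Schwarz, $\|\nu_W-\nu_WP_B\|_{TV}^2\le2\,\mathbb E\operatorname{Var}_Bf/\mathbb Ef^2$, computed under $\mu_{0,W}$. Here $\operatorname{Var}_B$ is the variance given the spins outside $B$. Passing to $\mu$ costs a factor $e^{\sup W-\inf W}$, and Lemma 2.2(a) applies.

(b), (c) The measure $\nu P_B$ has exactly the right conditional law on $B$, and this property survives reweighting and passing to posteriors. Bounded reweighting multiplies total variation distances by $O(1)$. Passing to posteriors multiplies them by at most $2$ on average, and Markov's inequality finishes the proof. ∎

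## 3. An equation for the imbalance

In this section $\kappa=e+o(1)$, and the fields satisfy $\|y\|,|h|\le n^{-c}$ unless stated otherwise.

### 3.1 A recursion with finite memory

Let $\mathcal Z$ be the set of walks in $Q^d$ of length at most $T$. We identify a vertex with the walk of length zero at that vertex. For $z\in\mathcal Z$, let $zi$ be $z$ extended by a step in direction $i$. Let $z^i\in\mathcal Z$ be $zi$, with its first vertex removed if its length exceeds $T$. For functions on $\mathcal Z$, put
$$Sf(z)=\frac1d\sum_if(z^i),\qquad\|f\|_*=\sup_{v\in V,\,k\ge0}S^k|f|(v).$$
Then
$$\|Sf\|_*\le\|f\|_*,\qquad\|S^Tf\|\le\|f\|_*\le\|f\|,\qquad|f(v)|\le\|f\|_*\quad(v\in V).$$

Given a walk $z$ ending at $v$, define $\Lambda^z$ as follows. For each vertex $u\ne v$ visited by $z$, apply the operation $\Lambda\mapsto\Lambda^{u,i}$, where $i$ is the direction of the last exit from $u$. Let $w_i(z)\in[0,1]$ be the factor by which this multiplies the entry at $v+\mathbf e_i$. If $w_i(z)\ne0$, then $\Lambda^{zi}=(\Lambda^z)^{v,i}$.

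If $z$ is sparse, at most $2d/\sqrt{\log d}$ of the $w_i(z)$ differ from $1$. For those $z$ where more of them differ from $1$, we redefine all $w_i(z)$ to be $1$. For $x\in\mathbb R^{\mathcal Z}$ and $z$ ending at $v$, set
$$\Psi_{y,h}x(z)=\sum_i\psi\Big(\lambda w_i(z)\,e^{y_{v+\mathbf e_i}-hs_v-x(z^i)}\Big),\qquad\mathcal M_{y,h}(x)=\frac1N\sum_vs_v\frac{\lambda e^{y_v+hs_v-x(v)}}{1+\lambda e^{y_v+hs_v-x(v)}}.$$

The next four lemmas are deterministic and are proven in Appendix B. The first one defines $\lambda_c$.

**Lemma 3.1.** *There is $\lambda_c$ satisfying (1.1) with the following property. For $\lambda=(1+\epsilon)\lambda_c$ with $\epsilon=o(1)$, there are an odd analytic function $H(m)$ and an $O(1)$-Lipschitz curve $x_m\in\mathbb R^{\mathcal Z}$, defined on a fixed interval around $0$, such that $x_m=\Psi_{0,H(m)}x_m$, $\mathcal M_{0,H(m)}(x_m)=m$, and*
$$H'(m)=-\Big(\frac12+o(1)\Big)\epsilon+\Big(\frac14+o(1)\Big)m^2+O(m^4).\tag{3.1}$$

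We shrink the interval and extend $H$ continuously to $\mathbb R$ by constants, so that $|H|\le1$. If $\epsilon\le0$, the only zero of $H$ is $0$. If $\epsilon>0$, the zeros are $0$ and $\pm m_+$, where $m_+=(1+o(1))\sqrt{6\epsilon}$. From now on, all lemmas and propositions assume
$$\epsilon=o(1),\qquad\epsilon\le(4-\gamma)/d.\tag{3.2}$$

**Lemma 3.2.** *Let $x\in\mathbb R^{\mathcal Z}$ satisfy $\delta:=\|x-\Psi_{0,h}x\|\le n^{-c/2}$. Then $m=\mathcal M_{0,h}(x)$ is $o(1)$, and*
$$\|x-x_m\|+|h-H(m)|=O^*(\delta).$$

**Lemma 3.3.** *(a) There are $\rho_1,\rho_2\ge n^{-O(\zeta^2)}$, with an absolute implied constant, such that for complex $m,y,g$ of norm at most $\rho_1$, the system*
$$x=\Psi_{y,h}x+g,\qquad\mathcal M_{y,h}(x)=m$$
*has a unique solution with $\|x-x_0\|,|h|\le\rho_2$. This solution $x(m,y,g)$, $H(m,y,g)$ is analytic and bounded.*

*(b) Write $x_{m,y}=x(m,y,0)$ and $H_y(m)=H(m,y,0)$. Let $\bar y$ be the larger absolute value of the averages of $y$ over the two sides. For $|m|\le\rho_1/2$, the function $H_y-H$ and its first two derivatives are $O^*(\bar y+\|y\|^2)$.*

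*(c) If $H_y(m)=0$ and $|m|\le\rho_1/2$, then $\|(I-D\Psi_{y,0}(x_{m,y}))^{-1}\|=O^*(1/|H_y'(m)|)$. For $y=0$, this bound holds at $x_m$ for every zero $m$ of $H$.*

**Lemma 3.4.** *Suppose that $X\in[0,3]^{\mathcal Z}$ and $X=\Psi_{y,h}X+g_1+g_2$ with $\|g_1\|=o(1)$. Then there is $\tilde X$ with*
$$\|\tilde X-X\|_*+\|\tilde X-\Psi_{y,h}\tilde X-g_1\|\le n^{o(1)}\|g_2\|_*.$$

### 3.2 Configurations as approximate solutions

For a ball $B$, let $\Lambda(B,\sigma)$ be the fugacity vector that describes the conditional law of $\mu_{y,h}$ on $B$, given $\sigma$ outside $B$. For a walk $z$ ending at $v$, define
$$X(z)=x_v\big(\Lambda(B_v,\sigma)^z\big).$$
This is a function of $\sigma$ and $h$. Put also
$$g=X-\Psi_{y,h}X,\qquad f_v=\mu_{y,h}(\sigma_v=1\mid\sigma\text{ outside }B_v),\qquad m=\mathcal M_{y,h}(X)=\frac1N\sum_vs_vf_v.$$
Let $\bar g(z)$ be the conditional expectation of $g(z)$ under $\mu_{y,h}$, given the spins outside $B(v,r+1)$. For sparse $z$, put $g_2(z)=\bar g(z)$. For other $z$, put $g_2(z)=g(z)$. Finally, let $g_1=g-g_2$. Note that $g_2(z)$ depends only on the spins in $B(v,r+2)$.

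**Lemma 3.5.** *(a) The functions $X(z)$, $g_1(z)$, $f_v$ and $m$ are $O^*(1)$-Lipschitz in $h$. The functions $f_v$ and $m$, and $X(z)$ and $g(z)$ for sparse $z$, are $O^*(1/n)$-Lipschitz in $\sigma$.*

*(b) There is a function $\Theta$ on $\mathcal Z$ with $\|\Theta\|_*=O^*(1/n)$ such that $|g_2|\le\Theta$ for all $\sigma$.*

The following is the main result of this section.

**Proposition 3.6.** *Let $W$ have a Lipschitz derivative, with $\|W'\|\le n^{-c}$ and $\|W''\|\le n^{-1-c}$. Put $\Delta_W=n^{-1}+\sqrt n\,\|W''\|$. Let $\sigma\sim\nu$, where $\nu$ is locally Gibbs for $\mu_{y,W}$, and evaluate $X$, $f_v$ and $m$ at $h=W'(M(\sigma))$.*

*(a) W.o.p. $m=M/N+O^*(n^{-1/2})$. Moreover, $\mathbb E\sigma_v=\mathbb Ef_v+O^*(\Delta_W)$ for all $v$.*

*(b) W.o.p. $\|X-x_m\|_*+|H(m)-h|=O^*(n^{-1/2}+\|y\|)$.*

*(c) Suppose that $|m|\le n^{-c/4}$ w.o.p., which by (b) is automatic if $\epsilon\le n^{-c}$. Then w.o.p. $\|X-x_{m,y}\|_*+|H_y(m)-h|=O^*(n^{-1/2})$, and*
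$$\mathbb E\big[H_y(m)-W'(M)\big]=O^*(\Delta_W).$$

*(d) If $y=0$, $W=0$ and $\nu=\mu$, then $H(m)=O^*(n^{-0.08})$ with probability at least $1-\exp(-n^{0.82})$.*

We record one special case. Suppose that $y=0$, $|\epsilon|\le n^{-20c}$ and $\|W'\|=O(|\epsilon|^{3/2}+n^{-1/2})$. By (b) and (3.1), $m^2=O^*(|\epsilon|+n^{-1/3})$ w.o.p. Hence (a) and (c) give
$$\mathbb E\big[H(M/N)-W'(M)\big]=O^*\big(\sqrt n\,\|W''\|+|\epsilon|n^{-1/2}+n^{-5/6}\big).\tag{3.3}$$

### 3.3 The residual – proof of Lemma 3.5

(a) By Lemma 2.2(b), $X(z)$ is $n^{o(1)}$-Lipschitz in $h$. Changing one spin outside $B_v$ changes at most $d$ entries of $\Lambda(B_v,\sigma)$, all at distance $r$ from $v$. Apply Lemma 2.2(d), with $\Gamma$ the vertex set of the walk. It shows that $X(z)$, $X(zi)$ and $X(z^i)$ are $O^*(1/n)$-Lipschitz in $\sigma$ when $z$ is sparse. The claims for $g$, $f_v$ and $m$ follow.

Finally, $\partial_h\bar g(z)$ is the conditional mean of $\partial_hg(z)$ plus the conditional covariance of $g(z)$ and $M$. Both are $O^*(1)$, the second by Lemma 2.2(b).

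(b) For non-sparse $z$, take $\Theta(z)=3$. By Lemma 2.1, these walks contribute a negligible amount to $\|\Theta\|_*$.

Let $z$ be sparse and end at $v$. Fix the spins outside $B^+=B(v,r+1)$, and let $\mathbb E^+$ be the conditional expectation. For $z'\in\{z,z1,\dots,zd\}$ ending at $u$, put $X^+(z')=x_u(\Lambda(B^+,\sigma)^{z'})$. By (2.2),
$$X^+(z)=\sum_i\psi\Big(\lambda w_i(z)e^{y_{v+\mathbf e_i}-hs_v-X^+(zi)}\Big).\tag{3.4}$$

Since $B_u\subseteq B^+$, the tower property gives $e^{-X^+(z')}=\mathbb E'e^{-X(z')}$. Here $\mathbb E'$ refers to the vector $\Lambda(B^+,\sigma)^{z'}$ with its entry at $u$ set to zero. This vector differs from $\Lambda(B^+,\sigma)$ in $O(d^2)$ entries. By Lemma 2.2(b) and part (a), the means of $X(z')$ under $\mathbb E'$ and $\mathbb E^+$ differ by $O^*(1/n)$, and both variances are $O^*(1/n)$. Taylor's formula gives
$$X^+(z')=\mathbb E^+X(z')+O^*(1/n).$$
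Substituting this in (3.4), and using the variance bound once more, we obtain
$$|\bar g(z)|\le O^*(1/n)+O\Big(\max_{i,\sigma}|X(zi)-X(z^i)|\Big).$$

The last term vanishes unless $z$ has length $T$. In that case, let $j$ be the distance between the ends of $z$. The vectors defining $X(zi)$ and $X(z^i)$ differ only at the first vertex of $z$ and its neighbors. Change these entries one at a time, ending with the first vertex. Lemma 2.2(d) bounds the total effect by $n^{o(1)}/\binom d{\min\{j,r\}}$. For a random walk of length $T$, the mean of this bound is at most
$$n^{o(1)}\Big((d+1)\pi_T+1\Big/\binom dr\Big)=O^*(1/n).\qquad∎$$

### 3.4 Averaging the residual – proof of Proposition 3.6

**Comparison on a ball.** Fix a ball $B$ of radius $r$ or $r+1$, and fix the spins outside it. Let $\mathbb E_h$ and $\tilde{\mathbb E}$ be the conditional expectations under $\mu_{y,h}$ and $\mu_{y,W}$. By continuity there is $h_B$ with $h_B=W'(\bar M)$, where $\bar M=\mathbb E_{h_B}M$. The density of $\tilde{\mathbb E}$ with respect to $\mathbb E_{h_B}$ is
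$$\varrho(M)\propto\exp\big(W(M)-W(\bar M)-h_B(M-\bar M)\big).$$
The exponent is at most $\|W''\|(M-\bar M)^2$ in absolute value. By Lemma 2.2(b), the $L^2$ norm of $\varrho-1$ is therefore $O^*(n\|W''\|)=o(1)$.

Let $G(\sigma,h)$ be $1$-Lipschitz in the spins of $B$ and $n$-Lipschitz in $h$. Then $G=G(\sigma,W'(M))$ is $2$-Lipschitz in these spins. Cauchy–Schwarz and Lemma 2.2(b) give
$$\tilde{\mathbb E}G=\mathbb E_{h_B}G(\sigma,h_B)+O^*(n\Delta_W),\qquad|G-\tilde{\mathbb E}G|\le n^{1/2+\zeta^2},\tag{3.5}$$
where the second bound fails with conditional probability at most $\exp(-n^{\zeta^2})$. Since $\nu$ is locally Gibbs, we may replace it by $\nu P_B$ at a negligible cost whenever we use (3.5).

**Part (a).** Let $D=M-Nm=\sum_vs_v(\sigma_v-f_v)$. This function is $O^*(1)$-Lipschitz in $\sigma$. Take $B=B_v$ and put $\bar D=|\tilde{\mathbb E}D|+n^{1/2+C\zeta^2}$, with $C$ large enough that $|D|\le\bar D$ w.o.p. We claim that for fixed $j\ge0$, up to a negligible error,
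$$\big|\tilde{\mathbb E}[(\sigma_v-f_v)D^j]\big|\le O^*\big(\Delta_W\bar D^j+j\bar D^{j-1}\big).\tag{3.6}$$

W.o.p., replacing $h$ by $h_B$ changes $f_v$ by $O^*(\Delta_W)$. After this replacement, the left side is the absolute covariance of $\sigma_v$ and $\varrho D^j$ under $\mathbb E_{h_B}$. Couple the conditional laws given $\sigma_v=0$ and $\sigma_v=1$ as in Lemma 2.2(b). Both values of $\sigma_v$ have probability $\Omega(1/d)$, so w.o.p. both samples satisfy $|M-\bar M|=O^*(\sqrt n)$ and $|D|\le\bar D$. On such configurations, the Lipschitz constant of $\varrho D^j$ is bounded by the right side of (3.6). This proves the claim.

The case $j=0$ is the second assertion of (a). Now take $j=2k-1$ and sum over $v$. Since $\Delta_W\le n^{-1/2}$ and $\bar D\ge\sqrt n$, Jensen's inequality gives
$$\|D\|_{L^{2k}}^{2k}\le O^*(k\sqrt n)\big(\|D\|_{L^{2k}}+O^*(\sqrt n)\big)^{2k-1}.$$
Thus $\|D\|_{L^{2k}}\le C_k\,O^*(\sqrt n)$ for every fixed $k$, with the factor hidden in $O^*$ independent of $k$. Markov's inequality gives the first assertion.

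**Parts (b) and (d).** Apply (3.5) to $g_1(z)$, suitably rescaled, on the ball $B(v,r+1)$. Its mean under $\mathbb E_{h_B}$ is zero when it is evaluated at $h_B$. Since $|\mathcal Z|=e^{O(d\log d)}$, we can take a union bound within the ball over all $z$ ending at $v$, and then a union bound over $v$. This gives
$$\tilde{\mathbb E}g_1(z)=O^*(\Delta_W),\qquad\|g_1\|=O^*(n^{-1/2})\ \text{ w.o.p.}\tag{3.7}$$
By Lemmas 3.4 and 3.5(b), w.o.p. there is $\tilde X$ with
$$\|\tilde X-X\|_*+\|\tilde X-\Psi_{y,h}\tilde X-g_1\|=O^*(1/n).$$
In particular, $\mathcal M_{y,h}(\tilde X)=m+O^*(1/n)$. Lemma 3.2, applied to $\tilde X$, gives (b).

Under $\mu$ itself, Lemma 2.2(b) gives $\|g_1\|\le n^{-0.08}$ outside an event of probability $\exp(-n^{0.82})$. The same argument then gives (d).

**Part (c).** By (b), the pair $(\tilde X,h)$ lies in the uniqueness domain of Lemma 3.3(a). This gives the first assertion. By Taylor's formula, w.o.p.
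$$h=H_y(m)+\sum_zA_z(m)g_1(z)+O^*(1/n),\qquad A_z(m)=\frac{\partial H}{\partial g(z)}(m,y,0).$$
Cauchy's estimate gives $\sum_z|A_z(m)|=O^*(1)$ on the circle $|m|=\rho_1/2$. Cauchy's integral formula then gives $\sum_z\sup(|A_z|+|A_z'|)=O^*(1)$, where the suprema are over $|m|\le n^{-c/4}$. Extend $A_z$ and $H_y$ by constants outside this interval.

By (3.5), both $m$ and $g_1(z)$ have conditional variance $O^*(1/n)$ on the ball $B(v,r+1)$. Together with (3.7), this yields
$$\big|\tilde{\mathbb E}[A_z(m)g_1(z)]\big|\le O^*(\Delta_W)\sup|A_z|+O^*(1/n)\sup|A_z'|.$$
Summing over $z$ finishes the proof. ∎

## 4. Rapid mixing of the Glauber dynamics with flips

### 4.1 Uniqueness of locally Gibbs measures

We assume (3.2), and that $\epsilon\sqrt N$ has a limit in $[-\infty,\infty]$. Both upper bounds on mixing times come from the following statement.

**Proposition 4.1.** *Let $\nu$ be locally Gibbs for $\mu$. If $\epsilon\sqrt N\to\infty$, assume also that $\nu(M>0)-\nu(M<0)=o(1)$. Then $\|\nu-\mu\|_{TV}=o(1)$.*

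*Proof of Theorem 1.2.* Since $F$ commutes with $P$, we have $P_{\rm flip}^t=\frac12(I+F)P^t$ for $t\ge1$. Hence $\tau_{\rm mix}(P_{\rm flip})\le\tau_{\rm mix}(P)$. The latter is polynomial for $\kappa\le1/2$ by path coupling, and for $1/2\le\kappa\le e-\Omega(1)$ by Lemma 2.2(a).

So if the theorem fails, there is a sequence satisfying (3.2) along which $P_{\rm flip}$ has a negligible spectral gap. The corresponding eigenfunction is an $F$-invariant eigenfunction of $P$. Let $f$ be as in (2.3), and let $\nu\propto f^2\mu$. Then $\nu$ is $F$-invariant, and it is locally Gibbs by Lemma 2.4(a). But $\|\nu-\mu\|_{TV}\ge1/2$, contradicting Proposition 4.1. ∎

We now state the lemmas needed for Proposition 4.1. The first says that the imbalance can only be confined where $H_y$ is increasing.

**Lemma 4.2.** *Let $|m_0|\le n^{-c}$ and $n^{-1/2+c}\le w\le n^{-2/5}$. If some locally Gibbs measure for $\mu_y$ satisfies $|M/N-m_0|\le w$ w.o.p., then $H_y'(m_0)\ge1/(3Nw^2)$.*

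**Lemma 4.3.** *Let $|\epsilon|\ge n^{-1/20}$, and let $\nu$ be locally Gibbs for $\mu$. Then w.o.p.*
$$|M/N-m^\star|+\|X-x_{m^\star}\|_*\le n^{-2/5},$$
*where $m^\star=0$ if $\epsilon<0$, and $m^\star=m^\star(\sigma)\in\{m_+,-m_+\}$ if $\epsilon>0$. Conditioning $\nu$ on a value of $m^\star$ that has probability at least $n^{-O(1)}$ gives a locally Gibbs measure.*

Call a fixed point $x^\star$ of $\Psi_{y,0}$ *nondegenerate* if $\|(I-D\Psi_{y,0}(x^\star))^{-1}\|\le n^{21c}$. Say that a locally Gibbs measure for $\mu_y$ is *near* $x^\star$ if $\|X-x^\star\|_*\le n^{-1/3}$ w.o.p.

**Lemma 4.4.** *Let $x^\star$ be nondegenerate. Suppose that every locally Gibbs measure that stochastically dominates a measure near $x^\star$ is itself near $x^\star$. Then any two measures near $x^\star$ are at negligible total variation distance.*

Close to $\lambda_c$, we use noisy observations. Put $\eta=n^{-5c}$. Given $\sigma$, let $Y=(Y_v)_{v\in V}$ be independent signs with $\mathbb EY_v=\eta\sigma_v$. The posterior of $\mu$ given $Y$ is $\mu_y$, where $y_v=\log(1+\eta Y_v)$.

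**Lemma 4.5.** *Let $|\epsilon|\le n^{-20c}$, and let $\nu$ be as in Proposition 4.1. The laws of $Y$ under $\nu$ and under $\mu$ are at total variation distance $o(1)$.*

**Lemma 4.6.** *Let $|\epsilon|\le n^{-20c}$. Under $\mu$, w.o.p. $Y$ is such that every locally Gibbs measure for $\mu_y$ is at negligible total variation distance from $\mu_y$.*

*Proof of Proposition 4.1.* Suppose first that $|\epsilon|\le n^{-20c}$. By Lemmas 2.4(c), 4.5 and 4.6, with probability $1-o(1)$ under $\nu$, the posterior of $\nu$ is within $o(1)$ of $\mu_y$. Averaging over $Y$ and using Lemma 4.5 again gives the claim.

If $\epsilon\le-n^{-20c}$, then $x_0$ is nondegenerate by Lemma 3.3(c) and (3.1). Every locally Gibbs measure, including $\mu$, is near $x_0$ by Lemma 4.3. So Lemma 4.4 applies.

If $\epsilon\ge n^{-20c}$, then $x_{m_+}$ is nondegenerate. By Lemma 4.3, a locally Gibbs measure is near $x_{m_+}$ exactly when $M>0$ w.o.p. This property passes to dominating measures. By Lemma 4.4, $\nu(\cdot\mid M>0)$ and $\mu(\cdot\mid M>0)$ are at negligible distance. By symmetry, the same holds for $M<0$. Both events have probability $\frac12+o(1)$ under both measures. ∎

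### 4.2 Confinement and stability – proofs of Lemmas 4.2 and 4.3

*Proof of Lemma 4.2.* Let $\nu$ be the given measure, and put $h_0=1/(Nw)$. Let $W'(t)=h_0$ for $|t/N-m_0|\le w$, and let $W'$ decrease linearly to zero over a further distance $Nw$ on each side. Normalizing $W(Nm_0)=0$, we have $W=O(1)$ and $\|W''\|=h_0^2$.

Apply Proposition 3.6(a),(c) to $\nu$ and to $\nu_W$, expand $H_y$ around $m_0$, and subtract. This gives
$$H_y'(m_0)\,\frac{\mathbb E_{\nu_W}M-\mathbb E_\nu M}N=h_0+O^*(w^2+h_0^2\sqrt n)=(1+o(1))h_0.$$
The fraction is nonnegative because $W$ is nondecreasing, and it is at most $(2+o(1))w$. ∎

*Proof of Lemma 4.3.* By (3.1), $|H(m)|$ is at least $\Omega(|\epsilon|)$ times the distance from $m$ to the nearest zero of $H$. So Proposition 3.6(a),(b) gives the displayed bound, where $m^\star$ is the zero nearest to $M/N$.

By Lemma 2.2(b), two independent resamplings of a ball w.o.p. give values of $M$ within $O^*(\sqrt n)$ of each other, and hence the same $m^\star$. Up to a negligible error, $m^\star$ is therefore determined by the spins outside the ball. This proves the claim about conditioning.

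Finally, suppose that $\epsilon>0$ and that $m^\star=0$ has probability at least $n^{-O(1)}$. Lemma 4.2, applied to the conditioned measure, gives $H'(0)>0$. This contradicts (3.1). ∎

### 4.3 Contraction near a fixed point – proof of Lemma 4.4

Let $\nu_1,\nu_2$ be near $x^\star$. Consider the monotone chain that resamples $B(v,r')$ for a uniformly random $v$, started from the maximal configuration. Its relative entropy with respect to $\mu_y$ is initially $O(nd)$. By convexity and Pinsker's inequality, each step lowers it by at least $2/n$ times the squared defect of the current law.

Choose $t_0=n^{\omega(1)}$ such that $t_0$ times the defect of each $\nu_i$ is negligible. At some time $t\le t_0$, the law $\nu'$ of the chain is locally Gibbs. Running the chain for $t$ steps from $\nu_i$ changes $\nu_i$ negligibly, and gives a measure dominated by $\nu'$. So it suffices to treat two measures $\nu\preceq\nu'$ that are both near $x^\star$.

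Take a coupling with $\sigma\preceq\sigma'$, and let $k$ be the expected Hamming distance. We show that $k$ is negligible, omitting negligible additive errors. Write $X,X'$ for the functions attached to $\sigma,\sigma'$, and put
$$\Delta=\mathbb E[X'-X],\qquad\mathcal L=-D\Psi_{y,0}(x^\star).$$

Condition on the spins outside $B(v,r')$. Changing one of them changes at most $d$ fugacities, all at distance at least $\zeta d/3$ from $B(v,r+2)$. By Lemma 2.2(c), the marginals of $\nu$ and $\nu'$ on $B(v,r+2)$ are within $n^{-\zeta}k$ in total variation. Since $g_1$ has mean zero under both measures, Lemma 3.5(b) gives
$$\|\mathbb E_{\nu'}g-\mathbb E_\nu g\|_*\le2n^{-\zeta}k\,\|\Theta\|_*=O^*(n^{-1-\zeta}k).$$
By Taylor's formula,
$$\big|\Psi_{y,0}X'-\Psi_{y,0}X+\mathcal L(X'-X)\big|\le O(1)\,S\big[(|X-x^\star|+|X'-x^\star|)\,|X'-X|\big].$$
By Lemmas 2.1 and 3.5(a), the expected $*$-norm of the right side is $O^*(n^{-4/3}k)$. Hence $\|(I+\mathcal L)\Delta\|_*=O^*(n^{-1-\zeta}k)$.

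Every fixed point equals $1+o(1)$ (see Appendix B.1), so $0\le\mathcal L\le(1+o(1))S$ entrywise. The identity
$$(I+\mathcal L)^{-1}=\sum_{j<T}(-\mathcal L)^j+(I+\mathcal L)^{-1}(-\mathcal L)^T$$
then shows that $(I+\mathcal L)^{-1}$ has norm at most $n^{21c+o(1)}$ for $\|\cdot\|_*$. By monotonicity, $X'(v)-X(v)$ has a fixed sign for each vertex $v$. Therefore
$$k=\sum_v|\mathbb E_{\nu'}f_v-\mathbb E_\nu f_v|\le\sum_v|\Delta(v)|\le O^*(n^{21c-\zeta})\,k.$$
The factor on the right is $o(1)$, so $k$ is negligible. ∎

### 4.4 The observations are uninformative – proof of Lemma 4.5

Put $\ell=\sqrt{N/\max\{|\epsilon|,N^{-1/2}\}}$, so that $n^{1/2+9c}\le\ell\le N^{3/4}$. Write $H$ for $H(M/N)$, and put $L_0=n^{1/2+c}$.

Let $L\ge L_0$, and let $\varphi$ satisfy $|\varphi|\le1$, $\varphi'=O(1/L)$ and $\varphi''=O(1/L^2)$. Apply (3.3) to $\nu_W$, with $W=\log(2+\varphi)$ and with $W=0$. For every locally Gibbs $\nu$, we get
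$$\mathbb E_\nu\big[\varphi'(M)-H\varphi(M)\big]=O^*(\sqrt n/L^2)+o(1/\ell).\tag{4.1}$$
For $L=\ell$, the right side is $o(1/\ell)$.

**Step 1: the imbalance at scale $\ell$.** Take $\varphi(M)=\prod_t\tanh((M-t)/\ell)$, where $t/N$ runs over the zeros of $H$. Then $H\varphi\ge0$. Within distance $\ell$ of these points $t$ we have $H=O(1/\ell)$, and elsewhere $|\varphi|=\Omega(1)$. Thus (4.1) gives
$$\mathbb E_\nu|H|=O(1/\ell).\tag{4.2}$$
By (3.1), it follows that the distance from $M$ to the nearest $t$, divided by $\ell$, is tight.

For each $t$, the function $u\mapsto\ell H((t+\ell u)/N)$ converges locally uniformly to a polynomial $U'(u)$. By (4.1), any vague limit of the law of $(M-t)/\ell$ annihilates $\varphi'-U'\varphi$ for all smooth, compactly supported $\varphi$. It is therefore a multiple of $e^{-U(u)}du$.

If $\epsilon\sqrt N$ is bounded above, all the points $t$ are $O(\ell)$. Then $M/\ell$ has the same limit law for all locally Gibbs measures.

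If $\epsilon\sqrt N\to\infty$, then $U'(u)=u$ at $t=\pm Nm_+$, and $U'(u)=-u/2$ at $t=0$. In the last case $e^{-U}$ is not integrable, so no mass remains near $0$. The limit consists of two standard Gaussians, with weights $\nu(M>0)$ and $\nu(M<0)$. Applying (4.1) to a smooth step function on $[u,u+1]$, for large $u$, shows that the tails contribute little to $\ell\,\mathbb E|H|$. Hence, for every locally Gibbs $\nu$,
$$\ell\,\mathbb E_\nu\big[|H|\,;\,\pm M>Nm_+\big]=\nu(\pm M>0)/\sqrt{2\pi}+o(1).\tag{4.3}$$
We will use (4.3) in Section 5. Under the hypothesis of the lemma, $\nu$ and $\mu$ have the same limits in all cases.

**Step 2: the imbalance at scale $L_0$.** Let $\mathsf Z$ be an independent variable with density $1/(\pi\cosh u)$, and let $\rho_L$ be the density of $M+L\mathsf Z$. Apply (4.1) to $\varphi(t)=\mathbb E\chi(t+L\mathsf Z)$, for arbitrary $|\chi|\le1$. With (4.2), this gives
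$$\|\rho_L'\|_{L^1}=O(1/\ell)+O^*(\sqrt n/L^2).$$
Fix a small $\theta>0$. Choose a geometric progression $L_0<L_1<\dots<L_J=\theta\ell$ with ratio between $n^{c/4}$ and $n^{c/2}$. Comparing both densities with the one obtained by adding both noises, we get
$$\|\rho_{L_j}-\rho_{L_{j+1}}\|_{L^1}=O\big(L_{j+1}\|\rho_{L_j}'\|_{L^1}+L_j/L_{j+1}\big).$$
These bounds sum to $O(\theta)+o(1)$. At scale $\theta\ell$, the densities for $\nu$ and $\mu$ are within $o(1)$ in $L^1$ by Step 1. Since $\theta$ is arbitrary, the laws of $Y_0=M+L_0\mathsf Z$ under $\nu$ and $\mu$ are at total variation distance $o(1)$.

**Step 3: the signs.** Reveal $Y_0$, and then the $Y_v$ one at a time. At each stage, the posterior of $\mu$ is some $\mu_{y,W}$, with $\|y\|\le2\eta$ and $W(t)=-\log\cosh((t-Y_0)/L_0)$.

Call the history *good for $\nu$* if the posterior of $\nu$ is locally Gibbs and satisfies $|M-Y_0|\le L_0d^2$ w.o.p. By Lemma 2.4(c) and Markov's inequality, w.o.p. under $\nu$ all histories are good for $\nu$. The same holds for $\mu$.

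Suppose that the history is good for both, and that $v$ is the next vertex. By Proposition 3.6(a),(c), under either posterior, w.o.p.
$$X(v)=x_{Y_0/N,\,y}(v)+O^*(n^{-1/2+c}),\qquad|h|\le1/L_0.$$
So the two posterior means of $\sigma_v$ differ by $O^*(n^{-1/2+c})$. The relative entropy between the two conditional laws of $Y_v$ is then $O^*(\eta^2n^{-1+2c})$. Over all $v$, these add up to $O^*(n^{-8c})=o(1)$.

Stop at the first history that is bad for one of the measures. By Step 2, the chain rule and Pinsker's inequality, the two stopped laws are within $o(1)$. Each kind of bad history is unlikely under one of them, and hence under both. So the full laws are within $o(1)$ as well. ∎

### 4.5 The observations create stability – proof of Lemma 4.6

Put
$$m_0=\frac1{\eta N}\sum_vs_vY_v,\qquad w=\frac{n^{-1/2+\zeta^2}}\eta.$$
By Hoeffding's inequality, w.o.p. $|M/N-m_0|\le w$ and $\bar y=O(\eta^2)$. By Proposition 3.6(a),(b), w.o.p. $m_0^2=O^*(n^{-20c})$. By Markov's inequality, w.o.p. $Y$ is such that $|M/N-m_0|\le w$ also holds w.o.p. under $\mu_y$. For such $Y$, Lemma 4.2 gives $H_y'(m_0)\ge\eta^2n^{-2\zeta^2}$.

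By Lemma 3.3(b) and (3.1), for all $|m|\le2n^{-c/4}$,
$$H_y'(m)\ge H_y'(m_0)-O(m_0^2)-O^*(\eta^2n^{-c/4})\ge n^{-11c}.$$
By Proposition 3.6(c), $H_y$ has exactly one zero $m_y$ in this interval, and every locally Gibbs measure for $\mu_y$ is near $x_{m_y,y}$. This fixed point is nondegenerate by Lemma 3.3(c). Lemma 4.4 finishes the proof. ∎

## 5. The mixing time of the Glauber dynamics

Suppose that $N^{-1/2}\le\epsilon\le n^{-1/20}$. By (3.1), the height of the barrier between the two sides is
$$\Phi:=-N\int_0^{m_+}H(m)\,dm=\Big(\frac34+o(1)\Big)\epsilon^2N.$$
Put $h_0=\epsilon^{3/2}n^{-c}$ and $\Xi=\exp(2h_0Nm_+)$, so that $\log\Xi=O(\Phi n^{-c})$.

**Lemma 5.1.** *Let $N^{-1/2}\le\epsilon\le n^{-1/20}$. Let $\nu\propto f^2\mu$, where $e^\Phi\,\Xi^2\,\mathcal R(f)$ is negligible. Then, for both signs,*
$$\nu(\pm M>0)\ge\frac1{n\,\Xi^2},\qquad\nu(M=0)\le n\,\Xi\,e^{-\Phi}\,\nu(\pm M>0).$$
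*If moreover $\Phi\to\infty$ and $\Phi=O(d)$, then $\nu(M>0)-\nu(M<0)=o(1)$.*

*Proof of Theorem 1.1.* (a) The lower bound is trivial for $\epsilon<N^{-1/2}$. Otherwise, apply Lemma 5.1 with $f=1$. The flow out of $\{M>0\}$ is at most $\mu(M=0)$, so $\tau_{\rm mix}(P)\ge e^\Phi/(4n\Xi)$.

For the upper bound, set $\Phi=0$ and $\Xi=1$ when $\epsilon<N^{-1/2}$. We show that $\tau_{\rm mix}(P)\le n^{O(1)}e^\Phi\Xi^2$. If this fails, then as in the proof of Theorem 1.2 it fails along a sequence satisfying (3.2). By (2.3), there is $f\ge0$ such that $\mu(f>0)\le1/2$ and $e^\Phi\Xi^2\mathcal R(f)$ is negligible. Let $\nu\propto f^2\mu$.

If $\Phi=O(d)$, then Lemma 5.1 shows that $\nu$ satisfies the hypothesis of Proposition 4.1. This contradicts $\mu(f>0)\le1/2$.

If $\Phi/d\to\infty$, put $f_\pm=f\,\mathbb 1_{\pm M>0}$. Then
$$\mathcal R(f_\pm)\le\frac{3\mathcal R(f)+2\nu(M=0)}{\nu(\pm M>0)},$$
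which is negligible by Lemma 5.1. Hence the $F$-invariant function $f_\pm+f_\pm\circ F$ also has negligible $\mathcal R$. By Lemma 2.4(a) and Proposition 4.1, its support has measure $1-o(1)$. So the supports of $f_+$ and $f_-$ each have measure $\frac12-o(1)$, which again contradicts $\mu(f>0)\le1/2$.

(b) Let $U=\{\sigma:m\ge m_+/2\}$. By Lemma 4.3, Proposition 3.6(a) and symmetry, $\frac13\le\mu(U)\le\frac12$. One step of the dynamics changes $m$ by $O^*(1/n)$. So the chain can only leave $U$ from a configuration with
$$|H(m)|=\Omega(\epsilon^{3/2})=\Omega(n^{-0.075}).$$
By Proposition 3.6(d), such configurations have measure at most $\exp(-n^{0.82})$. Hence $\tau_{\rm mix}(P)\ge\exp(n^{4/5})$. ∎

### 5.1 Flattening the barrier – proof of Lemma 5.1

Write $u=M/N$ and $\chi(u)=\min\{1,(2-|u|/m_+)_+\}$. Define $W$ by $W(0)=0$ and
$$W'(M)=H(u)\mathbb 1_{|u|\le m_+}-h_0\chi(u).$$
Then $e^{-\Phi}/\Xi\le e^W\le\Xi$ everywhere, and $e^W\le\Xi e^{-\Phi}$ for $|u|\ge m_+$. By Lemma 2.4(a), $\nu_W$ is locally Gibbs for $\mu_{0,W}$.

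Since $\|W''\|=O(\epsilon/N)$, equation (3.3) gives $\mathbb E_{\nu_W}[H(u)-W'(M)]\le h_0/2$. Moreover, $h_0(1-\chi(u))=o(|H(u)|)$ uniformly for $|u|>m_+$, so
$$H(u)-W'(M)=h_0+(1+o(1))H(u)\mathbb 1_{|u|>m_+}.$$
Consequently,
$$\frac{h_0}2+(1-o(1))\,\mathbb E_{\nu_W}\big[|H|\,;\,u>m_+\big]\le(1+o(1))\,\mathbb E_{\nu_W}\big[|H|\,;\,u<-m_+\big].\tag{5.1}$$

In particular, $\nu_W(u<-m_+)\ge1/n$. Hence $\mathbb E_\nu e^W\le n\,\Xi\,e^{-\Phi}\nu(M<0)$. On the other hand, $\mathbb E_\nu e^W$ is at least $e^{-\Phi}/\Xi$, and at least $\nu(M=0)$. This proves both inequalities for the minus sign. The plus sign is symmetric.

If $\Phi=O(d)$, then $\Xi=1+o(1)$, so $e^W$ is asymptotically constant on $|u|>m_+$. By (5.1) and its mirror image, the two quantities $\mathbb E_\nu[|H|\,;\,\pm u>m_+]$ then have ratio $1+o(1)$. The last claim follows from (4.3). ∎

## 6. Discussion and Open Problems

The constant $4$ in Theorem 1.2 enters through Lemma 3.2. The following heuristic indicates what should happen beyond it.

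Suppose that the local imbalance is $m$ on the half-cube $v_1=0$ and $-m$ on the other half. The corresponding eigenvalue of the random walk is $1-2/d$, so the equation $H(m)=0$ should be replaced by $H(m)+2m/d=0$. Nonzero solutions appear at $\epsilon=4/d$. They are stable when $H'(m)>0$, that is, when $\epsilon>6/d$. Such a state is unchanged by $F$, so flips should not help to leave it.

**Question 6.1.** Does $P_{\rm flip}$ change from polynomial to exponential mixing at $\epsilon=(6+o(1))/d$?

Our polynomial bounds are proven by contradiction and give no explicit exponent. The mean-field case [9, 18] suggests the following.

**Question 6.2.** Is $\tau_{\rm mix}(P)$ of order $n\sqrt N$ at $\lambda=\lambda_c$?

The proof uses the geometry of the hypercube through its Hamming balls and its translations.

**Question 6.3.** Do analogues of Theorems 1.1 and 1.2 hold for the other symmetric graphs considered in [14], such as even tori and the middle layers of the hypercube?

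## Appendix A. The model on a ball – proof of Lemma 2.2

For $u\ne v$, put
$$J(v,u)=\Big|\frac{\partial x_v}{\partial\log\Lambda_u}\Big|=\big|\mu^\Lambda(\sigma_u=1\mid\sigma_v=1)-\mu^\Lambda(\sigma_u=1\mid\sigma_v=0)\big|.$$
Unfold (2.2) into a tree whose nodes are the walks starting at $v$. A node $z$ has a value $x(z)$, odds $t(z)$, and a weight $q(z)=t(z)\psi'(t(z))$. Let $Q(z)$ be the product of $q$ over the nontrivial initial segments of $z$. It vanishes unless $z$ is self-avoiding and stays in the support of $\Lambda$ after its start. By the chain rule and bipartiteness, $J(v,u)$ is the sum of $Q$ over the walks from $v$ to $u$.

Let $\theta=pd\max_u\Lambda_u/e$. We have $q\le\psi(t)$ and $q\le(e\theta/d)e^{-x}$. Since $xe^{-x}\le1/e$, equation (2.2) gives
$$\sum_iq(zi)^2x(zi)\le\frac\theta d\,x(z),\qquad\sum_iq(zi)^2\le\frac{e\theta}d\,x(z).$$
So the sum of $Q^2$ over the walks of length $j$ is at most $9(\theta/d)^j$. By Cauchy–Schwarz, every set $\mathcal A$ of such walks satisfies
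$$Q(\mathcal A)\le3\,\theta^{j/2}\sqrt{\mathbb P(\mathcal A)},\tag{A.1}$$
where $\mathbb P$ is the law of simple random walk.

By the choice of $T$, a random walk stays in a ball of radius $r'$ for $j$ steps with probability at most $n^{-(\zeta^2/3)\lfloor j/T\rfloor}$. Since $\theta\le1+o(1)$, (A.1) has the following consequence.

> (A.2) The total weight of all walks from a given vertex is at most $n^{o(1)}$. For a large constant $C_1$, the walks longer than $C_1d$ have total weight at most $n^{-2}$.

**Part (a).** The walk killed outside the ball has spectral radius at most $n^{-\zeta^2/(3T)}=1-\Omega(1)$. Let $\phi>0$ be its Perron vector. The Cauchy–Schwarz step in (A.1), with weight $\sqrt\phi$ at the endpoint, gives
$$\sum_uJ(v,u)\sqrt{\phi_u}\le O(1)\sqrt{\phi_v}.$$
So the influence matrix has spectral radius $O(1)$ under every pinning. If $\theta\le1-\Omega(1)$, the same follows from (A.1) with no restriction on the support.

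We now use the theorem of Anari, Liu and Oveis Gharan [1]. Consider a measure on $k$ binary spins whose influence matrix, with zero diagonal, has largest eigenvalue at most $\eta_j$ under every pinning that leaves $j$ spins free. Then its Glauber dynamics has spectral gap at least
$$\frac1k\prod_{j=2}^k\Big(1-\frac{\eta_j}{j-1}\Big).$$
Every influence is at most $\max_u\Lambda_u\le1/2$. So we may take $\eta_j=\min\{O(1),(j-1)/2\}$, and the gap is at least $n^{-O(1)}$.

**Part (b).** The first claim follows from (A.2). The two conditional laws are stochastically ordered, so they can be coupled at expected distance $1+\sum_uJ(v,u)$. Changing $\Lambda_v$ only changes the weights in the mixture of these two laws. The tail bound follows from Azuma's inequality, by revealing the spins one at a time.

**Part (c).** It suffices to compare the conditional laws given $\sigma_u=0$ and $\sigma_u=1$. So we may assume $\Lambda_u=e/(pd)$, and then both values have probability $\Omega(1/d)$.

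Let $u'$ be a vertex of the ball at distance at least $\zeta d/3$ from $u$. This distance is also at most $(1-\zeta)d$. For small $\zeta$, (A.1) and (A.2) give, under every pinning,
$$J(u',u)\le n^{o(1)}\binom d{\zeta d/3}^{-1/2}\le n^{-3\zeta}.$$

Reveal these spins one at a time, and consider the martingale of conditional probabilities of $\sigma_u=1$. Its increment at $u'$ has conditional variance $J(u',u)\,|\operatorname{Cov}(\sigma_u,\sigma_{u'})|$, computed in the pinned model. By FKG, the mean of this absolute covariance is at most the unpinned one. By (b), the final value of the martingale has variance at most $n^{-3\zeta+o(1)}$. The total variation distance in question is $O(d)$ times the standard deviation, which is less than $n^{-\zeta}/d$.

**Part (d).** We use the following fact. The second iterate of $t\mapsto e^{1-t}$ has derivative less than $1$ except at the fixed point $t=1$. Hence:

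> (A.3) The iterated images of any bounded interval under $t\mapsto e^{1-t}$ shrink to $\{1\}$.

Since $x_v$ does not depend on $\Lambda_v$, we may set $\Lambda_v=e/(pd)$. Computing the mixed derivative of the log-partition function in two ways gives
$$\frac{e^{-x_v}}{(1+\Lambda_ve^{-x_v})^2}\frac{\partial x_v}{\partial\Lambda_u}=\frac{e^{-x_u}}{(1+\Lambda_ue^{-x_u})^2}\frac{\partial x_u}{\partial\Lambda_v}.$$
So it suffices to bound $J(u,v)$. By (A.1), (A.2) and Lemma 2.1, we need only consider sparse walks from $u$ to $v$ of length at most $C_1d$.

Put $j=\min\{\operatorname{dist}(u,v),\,r-\log d\}$. Split each walk at its last visit to distance $j$ from $v$. We claim that, on a walk of positive weight, every later node except possibly the final one has $x=1+o(1)$.

Let such a node end at $u'$, and let $\Gamma'$ consist of $\Gamma$ and the earlier vertices of the walk. Then $u'\notin\Gamma'$, and $\Gamma'$ has $o(d)$ points in every ball of radius $2$. So all but $o(d)$ neighbors of $u'$ are at distance at least $2$ from $\Gamma'$. These neighbors have fugacity $(1+o(1))e/(pd)$. They satisfy the same conditions with $\Gamma'\cup\{u'\}$ in place of $\Gamma'$, and so on down to any fixed depth. By (2.2), if their values lie in $[a_1,a_2]$, then the value of the node lies within $o(1)$ of $[e^{1-a_2},e^{1-a_1}]$. The claim follows from (A.3).

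Thus these nodes have $q\le(1+o(1))/d$, and the final node has $q=O(1/d)$. For a fixed first part of the walk, the second parts have total weight at most $n^{o(1)}/\binom dj$. The first parts have total weight at most $n^{o(1)}$ by (A.2). Finally, $\binom dj\ge n^{-o(1)}\binom d{\operatorname{dist}(u,v)}$. ∎

## Appendix B. The recursion with finite memory

Put $a=(2-p)/p$. For bounded $u$ and $t=u/(pd)$,
$$d\,\psi(t)=u\Big(1-\frac{au}{2d}+O(d^{-2})\Big),\qquad d\,t\psi'(t)=u\Big(1-\frac{au}d+O(d^{-2})\Big).\tag{B.1}$$

### B.1 Smoothing the error – proof of Lemma 3.4

Let $\Psi'x=\Psi_{y,h}x+g_1$. All but $o(d)$ of the $w_i(z)$ equal $1$. By (B.1), if $x$ takes values in a bounded interval $[a_1,a_2]$, then $\Psi'x$ takes values within $o(1)$ of $[e^{1-a_2},e^{1-a_1}]$. By (A.3), for every fixed $\theta>0$, all iterates after a bounded number lie within $\theta$ of $1$. Since $\Psi_{y,h}\ge0$, this also shows that every real $x$ with $\|x-\Psi_{y,h}x\|=o(1)$ equals $1+o(1)$.

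Within $\theta$ of $1$, the entries of the derivative of $\Psi'$ are bounded by those of $(1+O(\theta))S$. Since $T=O(\log n)$ and $\theta$ is arbitrary,
$$|\Psi'^{\,k}X-\Psi'^{\,k+1}X|\le n^{o(1)}S^k|g_2|\qquad(k\le T).$$
Take $\tilde X=\Psi'^{\,T}X$. ∎

### B.2 Homogeneous solutions – proof of Lemma 3.1

For a sequence $\omega\in[d]^j$, let $z^\omega$ be the result of applying its steps to $z$. Define
$$V_j(f)=\max_{z,z'}\mathbb E_\omega|f(z^\omega)-f(z'^\omega)|,\qquad[f]=\max_{0\le j<T}\vartheta^{-j}V_j(f),\qquad\vartheta=2^{-\zeta^2/K}.$$
Here $z,z'$ range over pairs with the same endpoint, and $\omega$ is uniform. Then $V_T=0$ and $[f]\le2n^{\zeta^2}\|f\|$. Define $V_j(w)$ in the same way, using the distance $\frac1d\sum_i|w_i(z^\omega)-w_i(z'^\omega)|$.

The two weight vectors agree unless the new endpoint is within distance $2$ of $z$ or $z'$. This has probability $O(d^3\pi_j)$. By (2.1) and convexity, $\pi_j\le2e^{-j/(2K)}$ for $j\le T$. For $20\le j\le T$, taking a geometric mean with $\pi_{20}$ gives $\pi_j=O(d^{-5}\vartheta^j)$. Also, $V_j(w)=o(1)$ for every $j$. Hence
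$$V_j(w)=O(d^{-2}\vartheta^j)\quad(j\ge20),\qquad[w]=o(1).\tag{B.2}$$

Write $\Psi=\Psi_{0,h}$, and allow complex values. Suppose that $\|x-1\|$, $\|x'-1\|$, $|\kappa-e|$ and $|h|$ are at most a small $\rho$. Comparing the defining sums term by term gives
$$V_j(\Psi x)\le(1+O(\rho)+o(1))V_{j+1}(x)+O(V_j(w)).$$
Similarly, $\Psi x(z)-\Psi x'(z)$ is a linear combination of the values $(x-x')(z^i)$. Its coefficients are at most $(1+O(\rho)+o(1))/d$, and are $O(1/d)$-Lipschitz in $w_i(z)$, $x(z^i)$ and $x'(z^i)$. Therefore
$$\begin{aligned}[\Psi x]&\le(\vartheta+O(\rho)+o(1))[x]+o(1),\\ [\Psi x-\Psi x']&\le(\vartheta+O(\rho)+o(1))[x-x']+O\big([x]+[x']+o(1)\big)\|x-x'\|.\end{aligned}\tag{B.3}$$

Call a function *homogeneous* if it is invariant under even translations. We solve $x=\Psi x+g$, $\mathcal M_{0,h}(x)=m$ for homogeneous $x$ and $g$. Let $x_{\mathcal E},x_{\mathcal O}$ be the values of $x$ on even and odd vertices. For $z$ ending at $v$, put $x^\circ(z)=x(z)-x(v)$. Then $\|x^\circ\|\le[x^\circ]=[x]$.

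Fix $\rho$ small in terms of $\vartheta$. Let $(x_{\mathcal E},x_{\mathcal O},\kappa,h)$ be close to $(1,1,e,0)$, and let $\|g\|+[g]$ be small. By (B.3), the equation for $x^\circ$ is a contraction on $\{[x^\circ]\le\rho/2\}$. Its solution is analytic in the parameters and satisfies $[x^\circ]=O([g])+o(1)$. Up to analytic errors of size $O(\|g\|+[g])+o(1)$, the remaining equations are
$$x_{\mathcal E}=\kappa e^{-h-x_{\mathcal O}},\qquad x_{\mathcal O}=\kappa e^{h-x_{\mathcal E}},\qquad m=\tfrac12\big(\kappa e^{h-x_{\mathcal E}}-\kappa e^{-h-x_{\mathcal O}}\big).\tag{B.4}$$

At $\kappa=e$, their Jacobian in $(x_{\mathcal E},x_{\mathcal O},h)$ is invertible at $(1,1,0)$. So there is a locally unique, bounded, analytic solution on a fixed neighborhood of $(m,\kappa,g)=(0,e,0)$, where $g$ has the norm $\|g\|+[g]$. At $g=0$ this defines $x_m$ and $H(m)$, which converge with all derivatives to the solution of (B.4). An odd translation changes the signs of $m$ and $h$, so $H$ is odd.

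In (B.4) we have $x_{\mathcal E}=u-m$ and $x_{\mathcal O}=u+m$, where
$$\tfrac12\log(u^2-m^2)+u=\log\kappa,\qquad h=\operatorname{artanh}(m/u)-m.$$
For $\kappa=e(1+t)$, this gives $u=1+t/2+m^2/4+\cdots$ and $h=-tm/2+m^3/12+\cdots$. Hence, for large $d$, the function $\kappa\mapsto H'(0)$ has a unique zero $\kappa_c=e+o(1)$ near $e$. We set $\lambda_c=\kappa_c/(pd)$, and (3.1) follows.

We also record the homogeneous case of Lemma 3.2. If $x$ is real and $\delta=\|x-\Psi x\|\le n^{-c/2}$, then $x=1+o(1)$ by B.1, and $[x]=o(1)$ by (B.3). If $x$ is also homogeneous, it therefore lies in the uniqueness domain above. Cauchy's estimate in $g$ gives
$$\|x-x_m\|+|h-H(m)|=O^*(\delta).\tag{B.5}$$

**The expansion (1.1).** Let $\lambda=\lambda_c$, and for $z$ ending at $v$ let $\phi(z)=-s_v\,\partial_mx_m(z)|_{m=0}$. Both $x_0$ and $\phi$ are invariant under all translations and equal $1+o(1)$. They satisfy $x_0=\Psi x_0$ and, since $H'(0)=0$, also $\phi=-D\Psi(x_0)\phi$.

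Let $\langle\cdot\rangle$ be the average over a random walk $z$ of length $T$ and a random direction $i$. If $i$ repeats the last direction, then $w_i=0$. If $i$ repeats the second-to-last direction and exceeds the last one, then $w_i$ contains a factor $1-p$. All other ways of having $w_i\ne1$ require returning within distance $1$ of a vertex after at least four steps. By (2.1), they have total probability $O(d^{-2})$. Thus
$$\langle1-w_i\rangle=(1+p/2)/d+O(d^{-2}).$$

In the definition of $V_j$, replace the maximum by an average over independent random $z,z'$ of length $T$. By the last display and (B.2), this averaged variation of $w$ is $O(\vartheta^j/d)$. The termwise comparison behind (B.3) gives the same bound for $x_0$, and then for $\phi$. So $x_0$ and $\phi$ deviate from their averages by $O(1/d)$ in mean, and by $o(1)$ uniformly.

Averaging the two equations and using (B.1), we get, for $u=\langle x_0\rangle$,
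$$u=\kappa_ce^{-u}\Big(1-\frac{1+p/2+a/2+o(1)}d\Big),\qquad1=\kappa_ce^{-u}\Big(1-\frac{1+p/2+a+o(1)}d\Big).$$
Hence $u=1+(a+o(1))/(2d)$ and
$$\kappa_c=e\Big(1+\frac{1+p/2+3a/2+o(1)}d\Big),\tag{B.6}$$
which is (1.1). ∎

### B.3 All solutions are nearly homogeneous – proof of Lemma 3.2

As noted above, $x=1+o(1)$ and $[x]=o(1)$. Fix two distinct directions $j,k$. Let $x'$ be the translate of $x$ by $\mathbf e_j+\mathbf e_k$, and put
$$\Delta=\sqrt x-\sqrt{x'},\qquad D=\|\Delta\|.$$
We claim that $D=O^*(\delta)$. Given this, $x$ is within $O^*(\delta)$ of its average over even translations, and (B.5) finishes the proof.

Suppose that $D>n^{2\zeta^2}\delta$. By (B.3), $[x-x']=o(D)$. So, up to an error $o(D)$, the value $\Delta(z)$ depends only on the endpoint of $z$. Since $\Delta$ changes sign under the translation,
$$\Delta(z^j)+\Delta(z^k)=o(D)\qquad\text{for all }z.\tag{B.7}$$

Apply the mean value theorem to $\sqrt{\Psi x(z)}$, as a function of the variables $\sqrt{x(z^i)}$. There are numbers $\xi_i=1+o(1)$ such that
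$$\Delta(z)=-\sum_iq_i\sqrt{\xi_i/\xi}\;\Delta(z^i)+O(\delta),$$
where $t_i=\lambda w_i(z)e^{-hs_v-\xi_i}$, $q_i=t_i\psi'(t_i)$ and $\xi=\sum_i\psi(t_i)$.

Suppose that $w_j(z)=w_k(z)=1$. Then the terms $i=j,k$ have coefficients $(1+o(1))/d$, so by (B.7) they cancel up to $o(D/d)$. Apply Cauchy–Schwarz to the other terms with $w_i(z)\ne0$:
$$\Delta(z)^2\le\Big(\sum_{i\ne j,k}\frac{\psi(t_i)}\xi\Big)\sum_{i\ne j,k}\frac{q_i^2\xi_i}{\psi(t_i)}\Delta(z^i)^2+o(D^2/d).$$
The first factor is $1-(2+o(1))/d$. By (B.1) and $\xi_ie^{-\xi_i}\le1/e$,
$$\frac{q_i^2\xi_i}{\psi(t_i)}\le\frac{w_i(z)}d\cdot\frac\kappa e\Big(1-\frac{3a+o(1)}{2d}\Big),$$
with an extra error $O(d^{-2})$ for the $o(d)$ indices where $w_i(z)\ne1$. Using (B.6) and (3.2), we obtain
$$\Delta(z)^2\le\Big(1+\frac{3+p/2-\gamma}d\Big)\frac1d\sum_{i\ne j,k}w_i(z)\Delta(z^i)^2+o(D^2/d).\tag{B.8}$$
If $w_j(z)\ne1$ or $w_k(z)\ne1$, the same bound holds with error $O(D^2/d)$.

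Iterate (B.8) for $d$ steps from an arbitrary $z$, along independent uniform directions $i_1,\dots,i_d$. By (2.1) and Lemma 2.1, with probability $1-o(1)$ the new part of the walk is sparse and, from step $20$ on, stays at distance more than $2$ from $z$. At any given step $l\ge20$, the weights in directions $j$ and $k$ equal $1$ with probability $1-o(1)$. Indeed, by (2.1) it is unlikely that one of the last two steps is in direction $j$ or $k$, or that an earlier vertex is within distance $2$. So the errors add up to $o(D^2)$.

For the main term, count the steps $l>20$ of the following three kinds:
$$i_l\in\{j,k\},\qquad i_l=i_{l-1},\qquad i_l=i_{l-2}>i_{l-1}.$$
By the method of moments, these counts converge to independent Poisson variables with means $2$, $1$ and $1/2$. Steps of the first two kinds have weight $0$ in (B.8), and steps of the third kind have weight at most $1-p$. So the expected product of the weights is at most $e^{-3-p/2}+o(1)$. We conclude that
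$$D^2\le(e^{-\gamma}+o(1))D^2,$$
a contradiction. ∎

### B.4 Inhomogeneous fields – proof of Lemma 3.3

(a) The map
$$(x,h)\mapsto\big(x-\Psi_{y,h}x-g,\ \mathcal M_{y,h}(x)-m\big)$$
is analytic and bounded, jointly with its parameters, on a fixed complex sup-norm neighborhood of $x=x_0$, $h=m=y=g=0$. Apply Lemma 3.2 to the pair $(x_0+tf,\,th)$ and let $t\to0$. This shows that the derivative in $(x,h)$ at this point has an inverse of norm $O^*(1)$. The claim follows from the contraction proof of the implicit function theorem.

(b) By uniqueness, $H_y$ is unchanged by even translations of $y$. So its derivative in $y$ at $0$ is a linear combination of the averages of $y$ over the two sides. Taylor's formula and Cauchy's estimates give the claim.

(c) Suppose that $(I-D\Psi_{y,0}(x_{m,y}))f=g$, and let $\dot m=D\mathcal M_{y,0}(x_{m,y})f$. Differentiating the solution in (a) gives
$$\|f\|=O^*(|\dot m|+\|g\|),\qquad|H_y'(m)\,\dot m|=O^*(\|g\|).$$
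For $y=0$ and any zero $m$ of $H$, the same two bounds follow by applying Lemma 3.2 to $x_m+tf$ and letting $t\to0$. They imply the claim. ∎
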